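\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\hA}{\widehat{\mathcal{A}}}
\newcommand{\hd}{\widehat{\mathbf{d}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\SOL}{\mathrm{SOL}(\hA,\hd,q)}
\newcommand{\EHR}{\mathbb{EHR}_0}
\newcommand{\EHE}{\mathbb{EHE}}
\newcommand{\EHP}{\mathbb{EHP}}
\newcommand{\EHND}{\mathbb{EHND}}

\begin{document}
\title{\large\textbf{Counting the Solutions of Extended Horizontal\\ Tensor Complementarity Problems}}
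\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharma and Vetrivel showed that the extended horizontal tensor complementarity problem has finite solution sets under a strong non-degeneracy condition, which forces the order to be even. We weaken this condition to one that holds for almost every tuple of $k+1$ tensors of any order $m\ge2$ and dimension $n$. Under the weaker condition, every instance has at most
\[
(m-1)^{n-1}(k^n+1)+(m-1)^{n-2}\big((k+1)^n-k^n-1\big)
\]
solutions. For all $n$ and $k$, this bound is attained when $m$ is even and is within a factor $24$ of the maximum when $m$ is odd. We also show that the hypotheses of their existence theorems are needed only for the first and last tensors, and we characterize unique solvability for all data among strongly non-degenerate tuples.
\end{abstract}

\section{Introduction}

Let $A_0,\dots,A_k$ $(k\ge1)$ be real $n\times n$ matrices, let $q\in\R^n$, and let $\hd=(d_1,\dots,d_{k-1})$ be a tuple of positive vectors in $\R^n$. The \emph{extended horizontal linear complementarity problem} (EHLCP) asks for $x_0,\dots,x_k\in\R^n$ with $A_0x_0=q+\sum_{j=1}^kA_jx_j$ and
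\begin{equation}\label{comp}
x_0\wedge x_1=0,\qquad (d_j-x_j)\wedge x_{j+1}=0\quad(1\le j\le k-1),
\end{equation}
where $\wedge$ is the componentwise minimum. Sznajder and Gowda \cite{SG} characterized its unique solvability for all data by the column $\mathcal W$-property. Further existence results are due to Yadav and Palpandi \cite{YP}.

A real tensor $\A=(a_{i_1\dots i_m})$ of order $m\ge2$ and dimension $n$ defines a polynomial map by $(\A v^{m-1})_i=\sum a_{ii_2\dots i_m}v_{i_2}\cdots v_{i_m}$. For a tuple $\hA=(\A_0,\dots,\A_k)$ of such tensors, the \emph{extended horizontal tensor complementarity problem} (EHTCP) consists of (\ref{comp}) and
\begin{equation}\label{eq}
\A_0x_0^{m-1}=q+\sum_{j=1}^k\A_jx_j^{m-1}.
\end{equation}
We write $\SOL$ for its solution set. The case $k=1$ is the horizontal problem (HTCP) of Yadav, Sharma and Palpandi \cite{YSP}, which contains the tensor complementarity problem (TCP). The general case was introduced by Sharma and Vetrivel \cite{SV}. In the terminology recalled in Section \ref{prelim}, their results say that, for all $\hd$ and $q$, the solution set is nonempty and compact for $\EHR$ tuples of nonzero degree, finite for strong $\EHND$ tuples, and a singleton for strong $\EHP$ tuples.

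Strong non-degeneracy conditions have also been used to obtain finiteness for the TCP \cite{PS} and for polynomial complementarity problems \cite{SV2}. The work closest to our counting theorem is algebraic. Hieu \cite{Hieu} proved generic finiteness for the TCP and bounded the number of components of its solution set. Hieu, Iusem, Schm\"olling and Takeda \cite{HIST} showed that a generic polynomial complementarity problem of degree $\delta$ has at most $(\delta+1)^n$ solutions, and they attained this number with products of linear factors. We also use such products. Theirs are inhomogeneous, however, and do not come from tensors. For the EHTCP, homogeneity lowers the B\'ezout bound when $m\ge3$, and the same $k+1$ tensors have to be extremal for $(k+1)^n$ different polynomial systems at once.

The results of \cite{SV} lead to three questions.
\begin{enumerate}
\item[(i)] Strong $\EHND$ tuples exist only in even order, and \cite[Theorem 4.11]{SV} does not bound the number of solutions. Does finiteness for all data hold for typical tuples, and how many solutions can there be?
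\item[(ii)] The $\EHR$ condition is not necessary for compactness of all solution sets. What is the exact condition, and can it replace $\EHR$ in the existence theorem?
\item[(iii)] We will see that there are no strong $\EHP$ tuples when $k\ge2$. What gives uniqueness in that case?
\end{enumerate}

Our main result concerns (i). We define \emph{cellwise $\EHND$} tuples. They include all strong $\EHND$ tuples, and almost all tuples of every order. For a cellwise $\EHND$ tuple and any $\hd$ and $q$, the number of solutions is at most
\begin{equation}\label{N}
N(m,n,k):=(m-1)^{n-1}(k^n+1)+(m-1)^{n-2}\big((k+1)^n-k^n-1\big).
\end{equation}
For even $m$ this is the exact maximum, and it is attained on an open set of tuples. For odd $m$ we do not determine the exact maximum, but we show that it is at least $N(m,n,k)/24$ (Theorems \ref{upper} and \ref{sharp}). As far as we know, this count is new even for the HTCP with $m\ge3$.

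For (ii), all solution sets are compact exactly when $(\A_0,\A_k)$ is an $R_0$ pair. If this pair also has nonzero degree, they are nonempty, whatever the other tensors are (Theorem \ref{exist}). For (iii), a strong $\EHND$ tuple gives a unique solution for all data exactly when $(k+1)^n$ Jacobian signs agree (Theorem \ref{unique}).

Section \ref{prelim} fixes notation and lists the standard tools. Section \ref{cells} rewrites the EHTCP as a piecewise polynomial equation and introduces the new class. Section \ref{props} treats degree, existence, finiteness and uniqueness, in that order, and Section \ref{concl} concludes.

\section{Preliminaries}\label{prelim}

Our conventions are the following.
\begin{enumerate}
\item[(i)] $[n]=\{1,\dots,n\}$, $e=(1,\dots,1)^T$, $z^+=\max\{z,0\}$, $z^-=(-z)^+$, and $\ast$ is the componentwise product.
\item[(ii)] For $B\subseteq[n]$, the vector $y_B\in\R^n$ agrees with $y$ on $B$ and is zero elsewhere.
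\item[(iii)] We put $r=m-1$ and $F_j(v)=\A_jv^{r}$. Every $n$-tuple of real forms of degree $r$ in $n$ variables comes from a tensor. The identity tensor $\I$ gives $(v_1^r,\dots,v_n^r)^T$.
\item[(iv)] For $\x=(x_0,\dots,x_k)$ we put $\Lambda(\x)=F_0(x_0)-\sum_{j=1}^kF_j(x_j)$, so that (\ref{eq}) reads $\Lambda(\x)=q$.
\end{enumerate}

\begin{definition}[\cite{SV}]
The tuple $\hA$ is
\begin{enumerate}
\item[(i)] $\EHR$ if $\Lambda(\x)=0$ and $x_0\wedge x_j=0$ for all $j\in[k]$ imply $\x=0$;
\item[(ii)] $\EHE$ if $\Lambda(\x)=0$, $x_j\ge0$ and $x_0\ast x_j\le0$ for all $j\in[k]$ imply $\x=0$;
\item[(iii)] strong $\EHP$ if $\Lambda(\x)=\Lambda(\bar\x)$ and $(x_0-\bar x_0)\ast(x_j-\bar x_j)\le0$ for all $j\in[k]$ imply $\x=\bar\x$;
\item[(iv)] strong $\EHND$ if $\Lambda(\x)=\Lambda(\bar\x)$ and $(x_j-\bar x_j)\ast(x_l-\bar x_l)=0$ for all $0\le j<l\le k$ imply $\x=\bar\x$.
\end{enumerate}
\end{definition}

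An $\EHR$ tuple of two tensors is called an \emph{$R_0$ pair} \cite{YSP}. For an $\EHR$ tuple, $\deg(\hA)$ is defined in \cite{SV} as the local degree at the origin of
\[
\Psi(\x)=\big(x_0\wedge x_1,\dots,x_0\wedge x_k,\Lambda(\x)\big).
\]

\subsection{Degree Theory}

A proper continuous map $f:\R^n\to\R^n$ has a Brouwer degree $\deg f$, and $f$ is onto if $\deg f\ne0$. Besides homotopy invariance and the product and composition rules, we use three standard facts; see \cite{Lloyd}.
\begin{enumerate}
\item[(D1)] Let $H$ be continuous, positively homogeneous of degree $r$, and zero only at the origin. If $f$ is continuous and $\|f(z)-H(z)\|=O(1+\|z\|^{r-1})$, then $f$ and $H$ are proper and $\deg f=\deg H$. Indeed, $\|H(z)\|\ge c\|z\|^r$ for some $c>0$, so the linear homotopy is proper.
\item[(D2)] An injective continuous map $\R^n\to\R^n$ is open (invariance of domain). If it is also proper, it is a homeomorphism. Its degree is then $\pm1$ and equals its local degree at every point.
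\item[(D3)] An odd proper continuous map has odd degree (Borsuk).
\end{enumerate}

\subsection{Polynomial Systems}

Let $P:\C^n\to\C^n$ have polynomial components of degree at most $r$, and let $H$ be its homogeneous part of degree $r$. The following facts are classical \cite{CLO,Fulton,Mumford}.
\begin{enumerate}
\item[(P1)] Every fibre of $P$ has at most $r^n$ isolated points (B\'ezout). If $H^{-1}(0)=\{0\}$, every fibre is finite.
\item[(P2)] The resultant of $H$ is a polynomial in its coefficients, and it is nonzero exactly when $H^{-1}(0)=\{0\}$.
\item[(P3)] The fibres of $P$ over the points outside some proper algebraic subset of $\C^n$ are finite.
\end{enumerate}

\section{The EHTCP as a Piecewise Polynomial Equation}\label{cells}

We first remove the conditions (\ref{comp}) by a max--min substitution, a device also used for the EHLCP \cite{LW}. Put $D_0=0$, $D_j=d_1+\dots+d_j$ for $j\in[k-1]$, and $D_k=(+\infty,\dots,+\infty)^T$. For $z\in\R^n$ define
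\[
\xi_0(z)=z^-,\qquad \xi_j(z)=(z-D_{j-1})^+\wedge d_j\quad(j\in[k-1]),\qquad \xi_k(z)=(z-D_{k-1})^+,
\]
and let $\xi=(\xi_0,\dots,\xi_k)$ and $G=-\Lambda\circ\xi$.

\begin{lemma}\label{param}
The map $\xi$ is a homeomorphism from $G^{-1}(-q)$ onto $\SOL$.
\end{lemma}

\begin{proof}
It suffices to show that $\xi$ maps $\R^n$ onto the set defined by (\ref{comp}), with inverse $\x\mapsto x_1+\dots+x_k-x_0$. This is a coordinatewise statement, so let $n=1$. Then (\ref{comp}) says that all $x_j\ge0$, that $x_1>0$ forces $x_0=0$, and that, for $j\in[k-1]$, we have $x_j\le d_j$ with equality if $x_{j+1}>0$. Its solutions are therefore $(t,0,\dots,0)=\xi(-t)$ with $t\ge0$, and
\[
(0,d_1,\dots,d_{j-1},t,0,\dots,0)=\xi(D_{j-1}+t)
\]
with $j\in[k]$ and $0<t\le D_j-D_{j-1}$.
\end{proof}

From now on we also call the points of $G^{-1}(-q)$ solutions. A \emph{pattern} is a vector $\sigma\in\{0,\dots,k\}^n$. For a given pattern we write
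\[
B_j=\{i:\sigma_i=j\},\qquad U_j=\{i:\sigma_i>j\},\qquad h=\max_i\sigma_i .
\]
The \emph{cell} $C_\sigma$ is the set of $z$ with $z_i\le0$ for $i\in B_0$ and $(D_{j-1})_i\le z_i\le(D_j)_i$ for $i\in B_j$, $j\in[k]$. The cells cover $\R^n$ and have nonempty interiors. With $\sigma$ we associate the affine coordinates
\[
y_i=-z_i\quad(i\in B_0),\qquad y_i=z_i-(D_{j-1})_i\quad(i\in B_j,\ j\in[k]).
\]
On $C_\sigma$ we have $y\ge0$, and $\xi(z)$ is given by
\begin{equation}\label{affine}
x_0=y_{B_0},\qquad x_j=y_{B_j}+(d_j)_{U_j}\quad(j\in[k-1]),\qquad x_k=y_{B_k}.
\end{equation}
Substituting (\ref{affine}) into $-\Lambda$ gives a polynomial map $P_\sigma(z)$, defined on all of $\C^n$, which equals $G$ on $C_\sigma$. Its part of degree $r$ is
\[
H_\sigma(z)=-F_0(-z_{B_0})+\sum_{j=1}^kF_j(z_{B_j}),
\]
which does not depend on $\hd$. For $m=2$ the maps $H_\sigma$ are the column representative matrices of \cite{SG}.

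Let $E(\sigma)=\{0,h\}$ if $B_0\ne\emptyset$, and $E(\sigma)=\{h\}$ otherwise. For $j\in E(\sigma)$ the block $B_j$ is nonempty and $x_j=y_{B_j}$ has no constant part. Exactly $k^n+1$ patterns have $|E(\sigma)|=1$, namely $\sigma=0$ and those in $[k]^n$. Hence
\begin{equation}\label{sum}
N(m,n,k)=\sum_\sigma r^{\,n-|E(\sigma)|},
\end{equation}
and every term of the sum is at least $1$.

\subsection{Structured Tensors Related to the Cells}

\begin{definition}
Given $\hA$, a pattern $\sigma$ is
\begin{enumerate}
\item[(i)] \emph{nonsingular} if $H_\sigma$ has no zero in $\C^n\setminus\{0\}$;
\item[(ii)] \emph{injective} if $\Lambda(\x)\ne\Lambda(\bar\x)$ for all distinct $\x,\bar\x\ge0$ such that $x_j-\bar x_j$ vanishes outside $B_j$ for $0\le j\le k$.
\end{enumerate}
The tuple $\hA$ is \emph{cellwise $\EHND$} if every pattern is nonsingular or injective.
\end{definition}

\begin{example}\label{exI}
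Let $\hA=(\I,-\I,\I)$, of any order. Then $H_\sigma(z)_i=\pm z_i^r$, so $\hA$ is cellwise $\EHND$. It is not $\EHR$, because $\Lambda(0,e,e)=0$.
\end{example}

\begin{example}\label{extri}
Let $m$ be even and
\[
F_j(v)_i=\gamma_{j,i}v_i^r+(\text{a form of degree $r$ in }v_1,\dots,v_{i-1}),\qquad\gamma_{j,i}\ne0 .
\]
This tuple is strong $\EHND$. Indeed, suppose that $\x,\bar\x$ satisfy the hypothesis of that definition, and that $x_j$ and $\bar x_j$ agree in all coordinates before $i$, for every $j$. Their $i$th coordinates can differ for at most one $j$. For that $j$, row $i$ gives $(x_j)_i^r=(\bar x_j)_i^r$, and $r$ is odd.

In particular, take $\A_0=\I$, $\A_j=2(-1)^j\I$ for $j\in[k]$, and $q=d_1=\dots=d_{k-1}=e$. Then each of the $(k+1)^n$ cells has a solution in its interior, with $y_i=1$ on $B_0$ and $y_i=2^{-1/r}$ elsewhere.
\end{example}

\begin{proposition}\label{classes}
For all $m\ge2$ and $n,k\ge1$ the following hold.
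\begin{enumerate}
\item[\rm(i)] If $\hA$ is strong $\EHND$, every pattern is injective. In particular, $\hA$ is cellwise $\EHND$.
\item[\rm(ii)] The tuples for which every pattern is nonsingular form an open set whose complement has Lebesgue measure zero.
\item[\rm(iii)] If $k\ge2$, no tuple is strong $\EHP$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The blocks $B_j$ are disjoint, so the differences $x_j-\bar x_j$ have pairwise zero products.

(ii) By (P2), the complement is the zero set of the product of the resultants of the $H_\sigma$. This product is a polynomial in the entries of $\hA$, and it is nonzero at $(\I,\dots,\I)$.

(iii) Taking $x_0=\bar x_0$ in the definition shows that $(x_1,\dots,x_k)\mapsto\sum_jF_j(x_j)$ is a continuous injection of $\R^{kn}$ into $\R^n$. For $k\ge2$ this contradicts invariance of domain.
\end{proof}

\section{Existence and Number of Solutions of the EHTCP}\label{props}

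\subsection{Degree of the End Pair}

We call $(\A_0,\A_k)$ the \emph{end pair} of $\hA$, and we put
\[
g(z)=F_k(z^+)-F_0(z^-).
\]
The end pair is an $R_0$ pair exactly when $g$ vanishes only at the origin, and then $\deg g$ is defined. The next lemma shows that, up to sign, the degree used in \cite{SV} depends only on this pair.

\begin{lemma}\label{degree}
If $\hA$ is $\EHR$, then its end pair is an $R_0$ pair and $\deg(\hA)=\pm\deg g$.
\end{lemma}

\begin{proof}
The first claim follows by taking $x_1=\dots=x_{k-1}=0$. For the second, replace the component $x_0\wedge x_j$ of $\Psi$ by $(x_0+te)\wedge x_j$ for each $j\in[k-1]$, where $0\le t\le1$. At a zero with $t>0$, the equation $x_0\wedge x_k=0$ gives $x_0\ge0$. Hence $x_1=\dots=x_{k-1}=0$, and then $x_0=x_k=0$. So the local degree does not depend on $t$.

For $t=1$ the altered components equal $x_j$ near the origin. Make the homeomorphic substitution $x_0=u+z^-$, $x_k=u+z^+$, whose inverse is $u=x_0\wedge x_k$, $z=x_k-x_0$. It changes the degree at most by a sign. Near the origin the resulting map is the case $\theta=1$ of
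\[
\Big(x_1,\dots,x_{k-1},\ u,\ F_0(\theta u+z^-)-F_k(\theta u+z^+)-\theta\sum_{j=1}^{k-1}F_j(x_j)\Big).
\]
For every $\theta\in[0,1]$ this map vanishes only at the origin. For $\theta=0$ it is the product of an identity map and $-g$.
\end{proof}

\subsection{Existence Results}

For $k=1$ the following theorem is due to Yadav, Sharma and Palpandi \cite{YSP}. For larger $k$ we treat the middle tensors as terms of lower order, as Gowda \cite{Gowda} treats the lower terms of a polynomial complementarity problem.

\begin{theorem}\label{exist}
Let $\hA$ and $\hd$ be arbitrary.
\begin{enumerate}
\item[\rm(i)] $\SOL$ is compact for every $q$ if and only if $(\A_0,\A_k)$ is an $R_0$ pair.
\item[\rm(ii)] If $(\A_0,\A_k)$ is an $R_0$ pair and $\deg g\ne0$, then $\SOL$ is nonempty and compact for every $q$.
\end{enumerate}
\end{theorem}

\begin{proof}
The functions $\xi_1,\dots,\xi_{k-1}$ and $\xi_k(z)-z^+$ are bounded, so
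\[
\|G(z)-g(z)\|=O(1+\|z\|^{r-1}).
\]
If the end pair is an $R_0$ pair, (D1) shows that $G$ is proper and $\deg G=\deg g$. With Lemma \ref{param}, this proves (ii) and the sufficiency in (i).

If it is not an $R_0$ pair, choose $(u,v)\ne0$ with $u\wedge v=0$ and $F_0(u)=F_k(v)$. Let $S$ be the support of $v$ and put $q=-\sum_{j=1}^{k-1}F_j((d_j)_S)$. Then $(tu,(d_1)_S,\dots,(d_{k-1})_S,tv)$ satisfies (\ref{comp}) and (\ref{eq}) for every $t\ge0$. So $\SOL$ is unbounded.
\end{proof}

\begin{corollary}\label{EHE}
If $m$ is even and the pair $(\A_0,\A_k)$ is $\EHE$, then $\SOL$ is nonempty and compact for all $\hd$ and $q$.
\end{corollary}

\begin{proof}
For $\theta\in[0,1]$ put $u=z^--\theta z^+$ and $v=(1-\theta)z^+$. Then $v\ge0$, $u\ast v\le0$ and $z=v-u$. So the positively homogeneous map $z\mapsto F_k(v)-F_0(u)$ vanishes only at $z=0$. It equals $g$ for $\theta=0$ and the odd map $F_0$ for $\theta=1$. By (D3), $\deg g\ne0$, and Theorem \ref{exist} applies.
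\end{proof}

By Lemma \ref{degree}, Theorem \ref{exist} contains \cite[Theorems 4.2 and 4.3]{SV}. The end pair of an $\EHE$ tuple is $\EHE$, so Corollary \ref{EHE} contains \cite[Theorem 4.4]{SV}. The tuple of Example \ref{exI} is covered by none of those three theorems. For it, $g(z)_i=\operatorname{sgn}(z_i)|z_i|^r$ and $\deg g=1$, so Theorem \ref{exist} applies in every order.

\subsection{Finiteness Results}

Our main result consists of the following bound and Theorem \ref{sharp}.

\begin{theorem}\label{upper}
Let $m\ge2$ and $n,k\ge1$.
\begin{enumerate}
\item[\rm(i)] If $\hA$ is cellwise $\EHND$, then $|\SOL|\le N(m,n,k)$ for all $\hd$ and $q$.
\item[\rm(ii)] If $\hA$ is strong $\EHND$, then $|\SOL|\le(k+1)^n$ for all $\hd$ and $q$. This bound is attained for every even $m$.
\item[\rm(iii)] For arbitrary $\hA$ and $\hd$, we have $|\SOL|\le N(m,n,k)$ for almost every $q$.
\end{enumerate}
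\end{theorem}

\begin{proof}
Assign to each solution $z$ a pattern $\sigma$ with $z\in C_\sigma$, as follows. If $z\le0$, take $\sigma=0$. Otherwise take $\sigma_i=0$ when $z_i<0$, and let $\sigma_i$ be the least $j\ge1$ with $z_i\le(D_j)_i$ when $z_i\ge0$. If $z\ne0$, then
\begin{equation}\label{nonzero}
y_{B_j}\ne0\quad\text{for every }j\in E(\sigma).
\end{equation}
For $\sigma=0$ this is clear. For $\sigma\ne0$ we have $y_i>0$ whenever $\sigma_i\ne1$, and if $h=1$, then $B_1$ contains an index with $z_i>0$.

We claim that at most $r^{n-|E(\sigma)|}$ solutions are assigned to $\sigma$ in each of the following cases.

Case 1. The pattern $\sigma$ is injective. By (\ref{affine}), $G$ is injective on $C_\sigma$, so this cell contains at most one solution.

Case 2. The set $V=\{z\in\C^n:P_\sigma(z)=-q\}$ is finite. Then $|V|\le r^n$ by (P1). If the solution $z=0$ is assigned to $\sigma$, then $\sigma=0$ and $q=0$. In that event $V$ is a finite cone, so $V=\{0\}$ and the claim holds.

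Otherwise (\ref{nonzero}) holds for every solution assigned to $\sigma$. For $j\in E(\sigma)$, the map $P_\sigma$ depends on $y_{B_j}$ only through $F_j(y_{B_j})$. Hence $V$ is preserved when each of these blocks is multiplied by an $r$th root of unity of its own. By (\ref{nonzero}), every assigned solution yields $r^{|E(\sigma)|}$ distinct points of $V$ in this way. The solution has $y\ge0$, so it is recovered from any of these points by taking the moduli of the $y$-coordinates. Different solutions thus yield disjoint subsets of $V$, and the claim follows.

A nonsingular pattern falls under Case 2 by (P1), so summing with (\ref{sum}) gives (i). Part (ii) follows from Case 1, Proposition \ref{classes}(i) and Example \ref{extri}. By (P3), all patterns fall under Case 2 when $q$ avoids a proper algebraic subset of $\C^n$. Such a subset meets $\R^n$ in a null set, which gives (iii).
\end{proof}

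To prove sharpness we build the tensors one at a time. The first lemma provides a single tensor that works on all faces of the unit cube simultaneously. A solution of a square system is called \emph{regular} if the Jacobian is nonsingular there. The empty system has one regular solution.

\begin{lemma}\label{block}
Let $\rho_1,\dots,\rho_n\in[r]$ and $0<\alpha\le\beta$. There are real forms $f_1(v),\dots,f_n(v)$ of degree $r$, with $f_i$ divisible by $v_i$, that have the following property. For all disjoint $B,U\subseteq[n]$ and all $c\in[\alpha,\beta]^{B\cup U}$, consider the system
\begin{equation}\label{face}
f_i(y_B+e_U)=c_i\quad(i\in B),\qquad y\in(0,1)^B.
\end{equation}
\begin{enumerate}
\item[\rm(a)] If $U\ne\emptyset$, it has at least $\prod_{i\in B}\rho_i$ regular solutions that also satisfy
\[
(-1)^{\rho_u-1}f_u(y_B+e_U)>c_u\quad\text{for all }u\in U .
\]
\item[\rm(b)] If $U=\emptyset$, $B\ne\emptyset$, and $\rho_b$ is odd for $b=\min B$, it has at least $\prod_{i\in B\setminus\{b\}}\rho_i$ regular solutions.
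\end{enumerate}
\end{lemma}

\begin{proof}
Choose a polynomial $p_i$ of degree $\rho_i$ with $\rho_i$ distinct roots in $[0,1/n)$, such that $p_i(0)=0$ and $p_i'(0)>0$. On $[1/n,\infty)$ it has the sign $(-1)^{\rho_i-1}$. With $s=v_1+\dots+v_n$, put
\[
\varphi_i(v)=s^rp_i(v_i/s),\qquad f_i=\varepsilon^{-i}\varphi_i .
\]
These are forms of degree $r$ divisible by $v_i$, and the equations in (\ref{face}) become $\varphi_i=\varepsilon^ic_i$. We show that every sufficiently small $\varepsilon>0$ works. The argument involves finitely many choices of $B$, $U$ and roots, and all limits are uniform in $c$.

(a) Choose a root $a_i$ of $p_i$ for each $i\in B$, and set
\[
\tau=\frac{1-\sum_{i\in B}a_i}{|U|}\ge\frac{1-|B|/n}{|U|}\ge\frac1n,\qquad y_i^*=\frac{a_i}{\tau}\in[0,1).
\]
At $v=y_B^*+e_U$ we have $s=1/\tau$. The ratios $t_i=y_i/s$ $(i\in B)$ are smooth coordinates near $y^*$, with inverse $y_i=|U|t_i/(1-\sum_{l\in B}t_l)$. In these coordinates $(\varphi_i)_{i\in B}$ vanishes at $t=a$, and its Jacobian there is the nonsingular matrix $\operatorname{diag}(\tau^{-r}p_i'(a_i))$. By the inverse function theorem, the equations have a regular solution that tends to $y^*$ as $\varepsilon\to0$.

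At this solution $p_i(t_i)>0$. If $a_i=0$, this forces $t_i>0$, because $p_i'(0)>0$. So the solution lies in $(0,1)^B$. For $u\in U$, the value of $\varphi_u$ tends to $\tau^{-r}p_u(\tau)$, and hence $(-1)^{\rho_u-1}f_u\to+\infty$. Different choices of roots give different limits, and therefore different solutions.

(b) Let $B'=B\setminus\{b\}$. Use the coordinates $s>0$ and $t_i=y_i/s$ $(i\in B')$, and write $t_b=1-\sum_{i\in B'}t_i$. Choose a root $a_i$ of $p_i$ for each $i\in B'$. At $t=a$ we have $t_b\ge1/n$. Since $\rho_b$ is odd, $p_b(t_b)>0$ near $a$, and there the equations are equivalent to
\begin{equation}\label{ratio}
\frac{p_i(t_i)}{p_b(t_b)}=\varepsilon^{i-b}\frac{c_i}{c_b}\quad(i\in B'),\qquad s^rp_b(t_b)=\varepsilon^bc_b .
\end{equation}
In the first group, the left sides vanish at $a$ and have the nonsingular Jacobian $\operatorname{diag}(p_i'(a_i)/p_b(t_b))$ there. The right sides are positive, and they tend to zero because $i>b$. So this group has a regular solution tending to $a$, and all $t_i>0$ as in (a). The last equation then determines $s>0$, and $s\to0$. Thus $y\in(0,1)^B$.

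The left sides of (\ref{ratio}) are $\varphi_i/\varphi_b$ and $\varphi_b$. Their Jacobian with respect to $(t,s)$ is block triangular and nonsingular, so the solution is also regular for (\ref{face}). Again, different choices of roots give different solutions.
\end{proof}

Now fix a table of integers $\rho_{j,i}\in[r]$, for $0\le j\le k$ and $i\in[n]$. The \emph{leaders} of a pattern $\sigma$ are the indices $\min B_j$ with $j\in E(\sigma)$. We call $\sigma$ \emph{admissible} if $\rho_{\sigma_b,b}$ is odd for each leader $b$, and we define its \emph{weight} by
\[
w(\sigma)=\prod_{i\text{ not a leader}}\rho_{\sigma_i,i}.
\]

\begin{lemma}\label{build}
For every such table, every $\hd$ and every $q\ne0$, there is a nonempty open set of tuples $\hA$ with
\[
|\SOL|\ge\sum_{\sigma\text{ admissible}}w(\sigma).
\]
\end{lemma}

\begin{proof}
It suffices to find one tuple such that, for every admissible $\sigma$, the system $P_\sigma=-q$ has at least $w(\sigma)$ regular solutions in the interior of $C_\sigma$. These solutions persist for nearby tuples by the implicit function theorem. We may assume $q=d_1=\dots=d_{k-1}=e$. The general case follows by replacing $F_j(v)$ with $F_j(\operatorname{diag}(d_j)^{-1}v)$ for $j\in[k-1]$, and then multiplying all the $F_j$ by an invertible matrix that sends $e$ to $q$.

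Define signs by $\eta_{1,i}=1$ and $\eta_{j+1,i}=(-1)^{\rho_{j,i}}\eta_{j,i}$. For each $j$ we will take forms $f_{j,1},\dots,f_{j,n}$ from Lemma \ref{block}, applied to $\rho_{j,1},\dots,\rho_{j,n}$, and set
\[
F_0(v)_i=f_{0,i}(v),\qquad F_j(v)_i=-\eta_{j,i}f_{j,i}(v)\quad(j\in[k]).
\]
Fix $\sigma$ and let $x_0,\dots,x_k$ be given by (\ref{affine}). Since $f_{l,i}(x_l)=0$ whenever $(x_l)_i=0$, the rows of $\Lambda(\x)=e$ are, up to sign,
\begin{align}
f_{0,i}(y_{B_0})&=1&&(i\in B_0),\label{row0}\\
f_{j,i}(y_{B_j}+e_{U_j})&=c_{j,i}&&(i\in B_j,\ 1\le j\le h),\label{rowj}
\end{align}
where $c_{j,i}=\eta_{j,i}\big(1-\sum_{l=1}^{j-1}\eta_{l,i}f_{l,i}(x_l)\big)$ for $i\in B_j\cup U_j$. The quantity $c_{j,i}$ depends only on $y_{B_1},\dots,y_{B_{j-1}}$, and
\begin{equation}\label{rec}
c_{1,i}=1,\qquad c_{j+1,u}=(-1)^{\rho_{j,u}-1}\big(f_{j,u}(x_j)-c_{j,u}\big)\quad(u\in U_j).
\end{equation}

Choose the forms $f_{0,i}$ with $\alpha=\beta=1$. For every admissible $\sigma$ with $B_0\ne\emptyset$, Lemma \ref{block}(b) applies to (\ref{row0}).

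We choose the other forms by induction on $j=1,\dots,k$. Suppose that those with first index less than $j$ are fixed. Suppose also that, for each admissible $\sigma$ with $h\ge j$, we have selected finitely many partial solutions $(y_{B_1},\dots,y_{B_{j-1}})$ of (\ref{rowj}), at each of which $c_{j,i}>0$ for all $i\in B_j\cup U_j$. For $j=1$ this holds with the empty partial solution.

Taken over all these patterns and partial solutions, the $c_{j,i}$ form a finite set of positive numbers. Choose $[\alpha,\beta]\subset(0,\infty)$ containing this set, and take the forms $f_{j,i}$ given by Lemma \ref{block}. If $h>j$, then $U_j\ne\emptyset$, and part (a) extends each selected partial solution in $\prod_{i\in B_j}\rho_{j,i}$ ways. The inequality in (a) and (\ref{rec}) give $c_{j+1,u}>0$ for all $u\in U_j=B_{j+1}\cup U_{j+1}$, as the induction requires. If $h=j$, then part (b) applies by admissibility. It completes each partial solution in $\prod_{i\in B_j\setminus\{\min B_j\}}\rho_{j,i}$ ways.

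Multiplying these counts, we obtain $w(\sigma)$ solutions $y\in(0,1)^n$ for every admissible $\sigma$. They lie in the interior of $C_\sigma$. They are regular, because the Jacobian of (\ref{row0}) and (\ref{rowj}) is block triangular with nonsingular diagonal blocks.
\end{proof}

\begin{theorem}\label{sharp}
Let $m\ge2$ and $n,k\ge1$, and fix any $\hd$ and any $q\ne0$. There is a nonempty open set of cellwise $\EHND$ tuples on which
\begin{enumerate}
\item[\rm(i)] $|\SOL|=N(m,n,k)$, if $m$ is even;
\item[\rm(ii)] $|\SOL|\ge\max\{N(m-1,n,k),\ N(m,n,k)/24\}$, if $m$ is odd.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $M$ be the largest value of the sum in Lemma \ref{build} over all tables. By that lemma and Proposition \ref{classes}(ii), some nonempty open set of cellwise $\EHND$ tuples has at least $M$ solutions.

(i) Here $r$ is odd. Take $\rho_{j,i}=r$ throughout. Every pattern is admissible and has weight $r^{n-|E(\sigma)|}$. So $M\ge N(m,n,k)$ by (\ref{sum}), and Theorem \ref{upper} gives equality.

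(ii) Here $r$ is even. Taking $\rho_{j,i}=r-1$ throughout gives $M\ge N(m-1,n,k)$. For the other bound we use two further tables.

First, order the pairs $(j,i)\in[k]\times[n]$ by decreasing $j$, and for equal $j$ by increasing $i$. Let $T$ consist of the first $\lceil k/2\rceil$ pairs. Put $\rho_{j,i}=r-1$ on $T$ and $\rho_{j,i}=r$ elsewhere. For $\sigma\in[k]^n$, let $X$ be the number of indices $i$ with $(\sigma_i,i)\in T$. If $X=1$, that index is the only leader, so $\sigma$ is admissible with weight $r^{n-1}$.

If $k=1$, then $X=1$. If $k\ge2$ and $\sigma$ is uniformly distributed on $[k]^n$, then $X$ is a sum of independent indicators with mean $\mu=\lceil k/2\rceil/k\in[\frac12,\frac23]$, and
\[
\mathbb P(X=1)\ge\mathbb E\big[X-X(X-1)\big]\ge\mu-\mu^2\ge\tfrac29 .
\]
In both cases,
\begin{equation}\label{first}
2r^{n-1}k^n\le9M.
\end{equation}

Second, suppose that $n\ge k+1$. Put $\rho_{j,i}=r-1$ when $j\in\{0,k\}$ and $i\le k+1$, and $\rho_{j,i}=r$ otherwise. Consider the patterns in which $0$ and $k$ each occur exactly once among the first $k+1$ entries. Those two positions are the leaders, so these patterns are admissible with weight $r^{n-2}$. Their proportion among all patterns is
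\[
\frac{k}{k+1}\Big(\frac{k-1}{k+1}\Big)^{k-1}\ge\frac{\exp(-2)}{2}>\frac1{15},
\]
where $0^0=1$. Hence
\begin{equation}\label{second}
r^{n-2}(k+1)^n\le15M.
\end{equation}
If instead $n\le k$, then $(k+1)^n\le3k^n$. Since $r\ge2$, (\ref{second}) then follows from (\ref{first}). Finally,
\[
N(m,n,k)\le2r^{n-1}k^n+r^{n-2}(k+1)^n\le24M.\qedhere
\]
\end{proof}

\begin{remark}
For even $m\ge4$ and $n\ge2$ we have $N(m,n,k)>(k+1)^n$. For instance, $N(4,2,2)=19$, while a strong $\EHND$ tuple of this size gives at most $9$ solutions. For these $m$ and $n$, the open set in Theorem \ref{sharp} therefore contains no strong $\EHND$ tuple.
\end{remark}

\subsection{Uniqueness Results}

\begin{lemma}\label{orient}
If $\hA$ is strong $\EHND$, then for every pattern $\sigma$ and every $\hd$, the maps $P_\sigma$ and $H_\sigma$ are homeomorphisms of $\R^n$ with the same degree $\chi_\sigma\in\{-1,1\}$.
\end{lemma}

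\begin{proof}
For two values of $z$, the vectors $x_j$ in (\ref{affine}) differ only on the disjoint blocks $B_j$. So $P_\sigma$ is injective on $\R^n$, and likewise $H_\sigma$. In particular, $H_\sigma$ has no nonzero real zero. Now apply (D1) and (D2).
\end{proof}

The number $\chi_\sigma$ does not depend on $\hd$. It is the sign of the Jacobian determinant of $H_\sigma$ at any real point where that determinant is nonzero. For $m=2$, condition (iii) below is thus the column $\mathcal W$-property, and the equivalence is due to Sznajder and Gowda \cite{SG}. Orientation criteria of this kind go back to Samelson, Thrall and Wesler \cite{STW}.

\begin{theorem}\label{unique}
For a strong $\EHND$ tuple $\hA$, the following are equivalent.
\begin{enumerate}
\item[\rm(i)] The EHTCP has exactly one solution for all $\hd$ and $q$.
\item[\rm(ii)] For some $\hd$, it has at most one solution for every $q$.
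\item[\rm(iii)] All the signs $\chi_\sigma$ are equal.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). Assume (ii). The map $G$ is injective. It is also proper, because it agrees with a proper map $P_\sigma$ on each of finitely many cells. So $G$ is a homeomorphism. Computing its degree at an interior point of $C_\sigma$ gives $\chi_\sigma=\deg G$, which is (iii).

For the remaining implication we use a gluing fact. Let $f_1,f_2$ be homeomorphisms of $\R^n$ of the same degree that agree on a hyperplane $\Pi$. Then the map equal to $f_1$ on one side of $\Pi$ and to $f_2$ on the other is a homeomorphism of that degree.

To see this, note that $\psi=f_1^{-1}\circ f_2$ has degree $1$ and fixes $\Pi$ pointwise. So it either preserves or exchanges the two open half-spaces. Suppose that it exchanges them, and let $R$ be the reflection in $\Pi$. Then $R\psi$ preserves them, so $(1-t)z+tR\psi(z)$, $0\le t\le1$, takes a given value $z^*\in\Pi$ only at $z=z^*$. This gives $\deg(R\psi)=1$, contradicting $\deg R=-1$. Hence $\psi$ preserves the half-spaces, and gluing $\psi$ to the identity gives a homeomorphism of degree $1$. Composing with $f_1$ proves the fact.

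Now assume (iii), with common sign $\chi$, and fix $\hd$. For $0\le i\le n$ and a pattern $\sigma$, define $G_{i,\sigma}(z)=-\Lambda(\x)$, where the first $i$ coordinates of each $x_j$ are those of $\xi_j(z)$ and the others are given by (\ref{affine}). Then $G_{0,\sigma}=P_\sigma$ and $G_{n,\sigma}=G$. We show by induction on $i$ that every $G_{i,\sigma}$ is a homeomorphism of degree $\chi$. The case $i=0$ is Lemma \ref{orient}.

For $i\ge1$, let $\sigma^j$ be $\sigma$ with its $i$th entry replaced by $j$. The map $G_{i,\sigma}$ equals $G_{i-1,\sigma^0}$ where $z_i\le0$, and equals $G_{i-1,\sigma^j}$ where $(D_{j-1})_i\le z_i\le(D_j)_i$, for $j\in[k]$. Applying the gluing fact successively along the hyperplanes $z_i=(D_0)_i,\dots,z_i=(D_{k-1})_i$ completes the induction. Thus $G$ is bijective, and (i) follows from Lemma \ref{param}.
\end{proof}

\begin{example}
For the tuples of Example \ref{extri}, $\chi_\sigma=\prod_i\operatorname{sgn}\gamma_{\sigma_i,i}$. So the solution is unique for all data exactly when, for each $i$, the numbers $\gamma_{0,i},\dots,\gamma_{k,i}$ have one sign. Such tuples exist for every $k$ and every even $m$.
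\end{example}

\begin{remark}
By Proposition \ref{classes}(iii), the uniqueness result \cite[Theorem 4.14]{SV} applies only when $k=1$. In that case a strong $\EHP$ pair is strong $\EHND$, and it satisfies (ii), since any two solutions have $(x_0-\bar x_0)\ast(x_1-\bar x_1)\le0$. So Theorem \ref{unique} contains that result.
\end{remark}

\section{Conclusions}\label{concl}

Finiteness of all solution sets of the EHTCP holds for cellwise $\EHND$ tuples, and hence for almost all tuples of every order. In this class the largest number of solutions is $N(m,n,k)$ for even $m$, and it lies between $N(m,n,k)/24$ and $N(m,n,k)$ for odd $m$. The exact value in odd order is left open. Compactness of all solution sets, and the degree condition for existence, involve only the end pair. For strong $\EHND$ tuples, unique solvability for all data is equivalent to the equality of the signs $\chi_\sigma$.

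\end{document}
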